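# Parking the Kinematic Bicycle by Steering Alone, with Peak Curvature Within a Constant Factor of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coasting car with a known drag law has a fixed distance left to roll. We ask whether static steering feedback can make it stop exactly at a prescribed pose. It can, on the whole open set where the stopping distance exceeds the range to the target. Normalizing by a Lorentzian range turns the car into a unit-speed vehicle in the hyperbolic plane. This gives a closed-form, real-analytic law that parks from every state of that set, with the heading taken modulo $2\pi$. We then construct a smooth law that uses the unwrapped heading and whose peak curvature, from every such state, is at most a universal constant times that of the best open-loop maneuver. Our constant is large, and no locally Lipschitz feedback attains a constant below two. Convergence is exponential under linear drag. The same laws bring a constant-speed vehicle to a prescribed pose at a prescribed time.

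## I. Introduction

This note solves the parking problem for the kinematic bicycle when the steering angle is the only input and the speed decays according to a known law.

The question comes from the design of Todorovski, Kim, Astolfi, and Krstić [1], in which the speed is a state and the inputs are acceleration and steering. They bypass Brockett's obstruction [2] with polar coordinates, as in [3], and divide the angles and the speed by the range to the target. The acceleration then regulates the normalized speed. The method is extended to a tractor-trailer in [4]. We ask whether the acceleration input is needed at all. Without it, any surplus speed has to be spent on a detour of exactly the right length.

The closest steering-only design is that of Krstić, Kim, and Todorovski [5], who park a Dubins vehicle by treating the range as time. There the path length is free and the initial line-of-sight angle lies in $(-\pi/2,\pi/2)$. With the length prescribed, our problem is equivalent to guidance with a prescribed arrival time and angle, studied in [6]. Recent nonlinear guidance designs approximate the optimal command numerically [7] or solve nonlinear equations for the parameters of a trajectory [8]. Open-loop curves of given length with the least peak curvature are classified by Moser [9] and by Kaya, Noakes, and Schrader [10]. We have not found in this literature a smooth feedback proved to work on the whole open feasible set, or a bound on the peak curvature of a feedback relative to the optimum.

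We obtain both by replacing the range $\rho$ with $\sqrt{\ell^2-\rho^2}$, where $\ell$ is the stopping distance. The resulting coordinates are the classical Milne coordinates inside a light cone. In them, one Riccati equation gives an analytic parking law on $\{\ell>\rho\}$ (Theorem 1). Backstepping with the unwrapped heading then gives a smooth law with peak curvature within a constant factor of the optimum (Theorem 2). That law borrows the idea of oscillation from time-varying stabilization [11], but its clock is a function of the state. Finally, we show that the factor cannot be brought below two (Proposition 3).

## II. The Coasting Bicycle and Its Steering Demand

We take the model of [1], with wheelbase $L$ and steering angle $\phi$, and with the acceleration fixed by drag:

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\frac vL\tan\phi,\qquad \dot v=-b(v).\tag{1}$$

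Here $v>0$, and $b$ is a known, smooth, positive function on $(0,\infty)$ for which the stopping distance

$$\ell=\int_0^v\frac{u\,du}{b(u)}$$

is finite. Linear drag and constant braking are examples. Since $\dot\ell=-v$, differentiating with respect to the distance traveled $s=\ell_0-\ell$ gives

$$x'=\cos\theta,\qquad y'=\sin\theta,\qquad \theta'=\kappa,\qquad \ell'=-1,\tag{2}$$

where the curvature $\kappa=\tan\phi/L$ is the input. With $\rho=\sqrt{x^2+y^2}$, the state space is

$$\mathcal C=\{X=(x,y,\theta,\ell)\in\mathbb R^4:\ \ell>\rho\}.$$

The origin cannot be reached if $\ell<\rho$. If $\ell=\rho>0$, parking is possible only when the car is already aligned on the negative $x$-axis. Thus $\mathcal C$ is the largest open set on which the problem can be solved. It contains the states with $\rho=0$, which polar designs exclude. The target is a boundary point of $\mathcal C$, so Brockett's condition does not apply.

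A feedback on $\mathcal C$ *parks* the car from $X_0$ if the solution stays in $\mathcal C$ for $0\le s<\ell_0$ and $\theta\to0$. The position then converges because $\rho<\ell$. The feedback *parks modulo $2\pi$* if $\theta$ tends instead to a multiple of $2\pi$.

Table I lists the coordinates used below. Lengths are measured in a fixed unit.

| Coordinates | Description |
|---|---|
| $\sigma=\ell-\rho$ | Surplus distance |
| $R=\sqrt{\ell^2-\rho^2}$, $\ r=-\ln R$ | Lorentzian range and its time scale |
| $p=\ell+x$ | Surplus along the target axis |
| $q=\ell+x\cos\theta+y\sin\theta$ | Surplus along the current heading |
| $\eta=y/p$, $\ H=R/p$ | Half-plane position |
| $\Lambda=\sqrt{1+\eta^2+H^2}=\sqrt{2\ell/p}$ | Normalizing factor |

*Table I: Coordinates on $\mathcal C$.*

They satisfy

$$0<\sigma\le\min\{p,q\},\qquad \max\{p,q\}\le2\ell,\qquad \frac{R^2}{2\ell}\le\sigma\le\frac{R^2}{\ell}.\tag{3}$$

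A *maneuver* from $X$ is a Lipschitz heading profile on $[0,\ell]$ that starts at $\theta$, ends at $0$, and brings the position to the origin. The *steering demand* $\kappa^*(X)$ is the infimum of the Lipschitz constants of the maneuvers from $X$. We compare it with the explicit quantity

$$M=\frac{h(N)}{\sigma},\qquad N=\max\Big\{|\theta|,\frac2\Lambda\Big\},\qquad h(u)=\min\{u,u^3\}.\tag{4}$$

**Proposition 1.** *On $\mathcal C$, one has $\kappa^*\ge M/25$.*

*Proof.* Let $\vartheta$ be a $K$-Lipschitz maneuver from $X$, and let $m=\max|\vartheta|$. Then $m\ge|\theta|$ and

$$p=\int_0^\ell(1-\cos\vartheta)\,ds\le\frac{\ell m^2}{2},$$

so $m\ge N$. Since $\vartheta$ ends at $0$, its range contains an interval $I$ of length $N$.

Write $-(x,y)=\rho(\cos\delta,\sin\delta)$. Then $\sigma=\int_0^\ell(1-\cos(\vartheta-\delta))\,ds$, and hence

$$K\sigma\ge\int_I(1-\cos(u-\delta))\,du\ge N-2|\sin(N/2)|.$$

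For $N\le1$, the right side is at least $N^3/24-N^5/1920\ge N^3/25$. For $N\ge1$, it is at least $(1-2\sin\frac12)N\ge N/25$. ∎

## III. Steering Design Through Lorentzian Range Normalization

We first express (2) in coordinates that make the constraint $\ell>\rho$ disappear. We then design the two steering laws.

### A. The coasting car in the hyperbolic plane

The map $(x,y,\ell)\mapsto(\eta,H,r)$ is an analytic diffeomorphism from $\{\ell>\rho\}$ onto $\mathbb R\times(0,\infty)\times\mathbb R$. Its inverse is given by $p=\mathrm e^{-r}/H$, $y=p\eta$, $\ell=p\Lambda^2/2$, and $x=p-\ell$. Set

$$U=\cos\frac\theta2+\eta\sin\frac\theta2,\qquad V=H\sin\frac\theta2 .$$

Since $p(\eta^2+H^2)=\ell-x$, we have $q=p(U^2+V^2)$. Define the angle $\alpha$, continuously and with $\alpha=0$ at $\theta=0$, by

$$(U,V)=\sqrt{q/p}\,\Big(\cos\frac\alpha2,\ \sin\frac\alpha2\Big).\tag{5}$$

From $U\partial_\theta V-V\partial_\theta U=H/2$ we obtain $\partial_\theta\alpha=R/q>0$. Thus $\theta\mapsto\alpha$ is an increasing bijection of $\mathbb R$ that fixes the multiples of $2\pi$. Away from these multiples,

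$$\cot\frac\theta2=H\cot\frac\alpha2-\eta.\tag{6}$$

Along (2), $(R^2)'=-2q$, so $r'=q/R^2>0$. We use $r$ as time and write $D=d/dr=(R^2/q)\,d/ds$. Then

$$D\eta=H\sin\alpha,\qquad DH=-H\cos\alpha,\qquad D\alpha=-\sin\alpha+\frac{R^3}{q^2}\kappa.\tag{7}$$

To verify the first two equations, use

$$p'=-2\sin^2\frac\theta2,\qquad \eta'=\frac{2U}{p}\sin\frac\theta2,\qquad \frac{R^2}{q}=\frac{pH^2}{U^2+V^2}.$$

For the third, note that with $\theta$ frozen one has $DU=V\sin\alpha$ and $DV=-V\cos\alpha$. These contribute $2(U\,DV-V\,DU)/(U^2+V^2)=-\sin\alpha$. The change in $\theta$ contributes $(R/q)(R^2/q)\kappa$.

System (7) describes a unit-speed vehicle in the half-plane with metric $(d\eta^2+dH^2)/H^2$. If $\alpha$ remains finite on bounded $r$-intervals, its solution exists for all $r\ge r_0$. It is still necessary to ensure that $\ell\to0$ as $r\to\infty$, and that the heading converges.

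### B. A closed-form law

For gains $\sqrt3<k_1<k_2$ and $k_3>0$, let

$$\kappa=\frac{pq}{R^3}\Big[2UV+k_3(V-k_1U)(V-k_2U)\Big].\tag{8}$$

The bracket is affine in $(\cos\theta,\sin\theta)$, so (8) is real-analytic on $\mathcal C$ and $2\pi$-periodic in $\theta$. Substitution in (7) gives

$$D\alpha=k_3\Big(\sin\frac\alpha2-k_1\cos\frac\alpha2\Big)\Big(\sin\frac\alpha2-k_2\cos\frac\alpha2\Big),\tag{9}$$

which is a Riccati equation for $\tan(\alpha/2)$. An unstable equilibrium of such a flow on the circle would normally produce an exceptional set of initial states. Here the gains are chosen so that both equilibria park the car.

### C. Backstepping with a clock generated by the state

To control the peak curvature, we introduce

$$n=\frac\eta\Lambda,\qquad f=\frac H\Lambda,\qquad c=\ln\frac p{R^2}=r-\ln H,\qquad \Psi=\ln\frac{2\ell}{R^2}=c+2\ln\Lambda .$$

Then $n^2+f^2+\Lambda^{-2}=1$, and (3) gives

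$$\mathrm e^{-\Psi}\le\sigma\le2\mathrm e^{-\Psi}.\tag{10}$$

For any steering input, (7) yields

$$D\ln\Lambda=f(n\sin\alpha-f\cos\alpha),\qquad Dc=1+\cos\alpha,\tag{11}$$

$$D\Psi=2\Big(f\sin\frac\alpha2+n\cos\frac\alpha2\Big)^2+\frac2{\Lambda^2}\cos^2\frac\alpha2,\tag{12}$$

$$Dn=2\Big(f\sin\frac\alpha2+n\cos\frac\alpha2\Big)\cos\frac\alpha2-\frac n2(D\Psi+Dc).\tag{13}$$

Thus $c$ and $\Psi$ never decrease. Moreover, $D\Psi\le2$, because $\Psi=2r+\ln(2\ell)$. Applying Young's inequality to (13), we obtain

$$|D\ln\Lambda|\le f<1,\qquad |Df|\le2,\qquad |Dn|\le D\Psi+Dc\le4.\tag{14}$$

We use $c$ as a clock to alternate between two reference headings,

$$\Theta_\pm=\pm2\operatorname{arccot}Q_\pm,\qquad Q_\pm=\Lambda\Big(\frac{f^2}{5}\mp n\Big),$$

where $\operatorname{arccot}$ takes values in $(0,\pi)$. By (6), the corresponding angles $\alpha_\pm\in(-\pi,\pi)$ satisfy $f\tan(\alpha_\pm/2)=\pm5$.

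Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Set

$$\Theta=\chi\Theta_++(1-\chi)\Theta_-,\qquad \chi=\chi_0\big(3\sin(800\pi c)-40n\big).\tag{15}$$

The reference $\Theta$ is a smooth function of $(x,y,\ell)$. With the backstepping variable $w=\theta-\Theta$, our second law is

$$\kappa=\cos\theta\,\partial_x\Theta+\sin\theta\,\partial_y\Theta-\partial_\ell\Theta-3\,\frac{p+q}{R^2}\,w.\tag{16}$$

It is smooth on $\mathcal C$ and gives

$$Dw=-3\Big(1+\frac pq\Big)w.\tag{17}$$

From here on, $C$ denotes a positive constant that depends only on $\chi_0$ and may change from line to line. We claim that, everywhere on $\mathcal C$,

$$|\Theta|+|D\Theta|\le C/\Lambda.\tag{18}$$

Indeed, $\chi=0$ for $n\ge1/10$ and $\chi=1$ for $n\le-1/10$. For $-1\le n\le1/10$, concavity in $n$ gives

$$Q_+=\Lambda\Big(\frac{1-n^2}{5}-n\Big)-\frac1{5\Lambda}\ge0.098\Lambda-0.2 .$$

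Hence $Q_+\ge\Lambda/20$ there if $\Lambda\ge5$. Also $|DQ_+|\le C\Lambda$ by (14). It follows that $|\Theta_+|+|D\Theta_+|\le C/\Lambda$ for $n\le1/10$, the case $\Lambda\le5$ being immediate. The same bound holds for $\Theta_-$ when $n\ge-1/10$. Finally, $|D\chi|\le C$ by (11) and (14), and $D\chi=0$ when $|n|>1/10$. This proves (18).

## IV. Parking on the Whole Cone and the Cost in Steering

### A. Parking by analytic feedback

**Theorem 1.** *Consider (2) in closed loop with (8), where $\sqrt3<k_1<k_2$ and $k_3>0$, and let $\lambda=(k_1^2-1)/2>1$. The car parks modulo $2\pi$ from every $X_0\in\mathcal C$. Moreover, there exist $\theta_\infty\in2\pi\mathbb Z$ and $C_0>0$, depending on $X_0$ and the gains, such that*

$$|\theta-\theta_\infty|\le C_0\,\ell^{\lambda},\qquad |\kappa|\le C_0\,\ell^{\lambda-1}$$

*for all $0\le s<\ell_0$.*

*Proof.* The right side of (9) is periodic and has only simple zeros. Hence the solution exists for all $r\ge r_0$, and $\alpha$ converges exponentially in $r$ to a zero $\alpha_\infty$. This includes the constant solutions at the unstable zeros. Put

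$$k=\tan\frac{\alpha_\infty}{2}\in\{k_1,k_2\},\qquad \nu=-\cos\alpha_\infty=\frac{k^2-1}{k^2+1}\in(0,1).$$

By (7), $H\mathrm e^{-\nu r}$ has a positive limit and

$$\frac\eta H\to\frac{\sin\alpha_\infty}{\nu}=\frac{2k}{k^2-1}.$$

Write $\asymp$ for equality up to positive factors that are bounded above and below along the given solution. Then

$$\ell=\frac{R\Lambda^2}{2H}\asymp RH\asymp\mathrm e^{-(1-\nu)r}.$$

Thus $\ell\to0$, and the solution covers $0\le s<\ell_0$. Also $1/H\asymp\ell^{\nu/(1-\nu)}=O(\ell^\lambda)$, since $\nu/(1-\nu)=(k^2-1)/2$.

By (6),

$$\frac1H\cot\frac\theta2\to\frac1k-\frac{2k}{k^2-1}<0 .$$

Since $\theta$ is continuous, it converges to some $\theta_\infty\in2\pi\mathbb Z$, with $\theta-\theta_\infty=O(1/H)$. Consequently $V$ and $U=V\cot(\alpha/2)$ are bounded as $r\to\infty$. Therefore $q=O(p)$, and (8) gives

$$\kappa=O(p^2/R^3)=O\big(1/(\ell H)\big)=O(\ell^{\lambda-1}).\qquad∎$$

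### B. Peak curvature within a constant factor of the optimum

**Theorem 2.** *Consider (2) in closed loop with (15) and (16). The car parks from every $X_0\in\mathcal C$, and for all $0\le s<\ell_0$,*

$$M\le CM_0\Big(\frac\sigma{\sigma_0}\Big)^{1/8},\qquad |\theta|\le\ell M,\qquad |\kappa|\le CM.\tag{19}$$

*In particular, there is a constant $\Gamma$, depending only on $\chi_0$, such that*

$$\sup_{0\le s<\ell_0}|\kappa|\le\Gamma\,\kappa^*(X_0)\qquad\text{for every }X_0\in\mathcal C.\tag{20}$$

*Moreover, $M/25\le\kappa^*\le CM$ on $\mathcal C$.*

*Proof.* **Step 1: Pointwise bounds.** We have $p=2\ell/\Lambda^2\le\ell N^2/2$ and

$$q=p(U^2+V^2)\le p\Big(1+\frac{\Lambda|\theta|}{2}\Big)^2\le2\ell N^2 .$$

Together with (3), these give

$$\sigma\le\ell\min\{1,N^2\},\qquad p+q\le4\ell\min\{1,N^2\}.$$

The first inequality yields $|\theta|\le N\le\ell M$. By (18), $|w|+|D\Theta|\le CN$. Hence (16) and (3) give

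$$|\kappa|\le CN\,\frac{p+q}{R^2}\le Ch(N)\frac{\ell}{R^2}\le CM .$$

**Step 2: The initial turn.** By (17), $|\theta|\le|w_0|+2\pi$. Together with (7), this shows that the solution exists for all $r\ge r_0$. Let $\bar w=\Lambda w$. From (14) and (17),

$$D|\bar w|\le-\Big(2+\frac{3p}q\Big)|\bar w|.\tag{21}$$

There is thus a first time $r_1\ge r_0$ with $|\bar w|\le1$, and this inequality persists afterward.

Suppose $r_1>r_0$. On $[r_0,r_1]$ we have $1/\Lambda\le|w|$, so (17) and (18) give

$$N\le C|w|\le CN_0\,\mathrm e^{-3(r-r_0)}.$$

Note that $h(au)\le\max\{a,a^3\}h(u)$ for $a>0$. Using (10) and $D\Psi\le2$, we obtain

$$M\le CM_0\,\mathrm e^{(\Psi-\Psi_0)-3(r-r_0)}\le CM_0\,\mathrm e^{-(\Psi-\Psi_0)/2}\qquad\text{on }[r_0,r_1].\tag{22}$$

**Step 3: The remaining heading error is integrable.** Let $\hat\alpha,\hat U,\hat V,\hat q$ be the values of $\alpha,U,V,q$ when $\theta$ is replaced by $\Theta$. Put $E=|\mathrm e^{\mathrm i\alpha}-\mathrm e^{\mathrm i\hat\alpha}|$. We have

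$$|U\hat V-V\hat U|=H|\sin(w/2)|,\qquad \frac{\hat q}{p}\ge\frac{R^2}{2\ell p}=\frac{H^2}{\Lambda^2},$$

where the inequality follows from (3). Therefore (5) gives

$$E=\frac{2H|\sin(w/2)|}{\sqrt{(q/p)(\hat q/p)}}\le|\bar w|\sqrt{p/q}.$$

Since $2+3u\ge4\sqrt u$ for $u\ge0$, (21) implies $D|\bar w|\le-4E$. Hence

$$\int_{r_1}^\infty E\,dr\le\frac14.\tag{23}$$

**Step 4: Progress over one clock period.** Since $\Theta_-\le\Theta\le\Theta_+$, the number $j=f\tan(\hat\alpha/2)$ lies in $[-5,5]$. It equals $\pm5$ when $\chi\in\{0,1\}$. At $\alpha=\hat\alpha$, (11) and (12) give

$$D\Psi=\big[(j+n)^2+\Lambda^{-2}\big]Dc .$$

The bracket is at most $37$, and it is at least $16$ when $|j|=5$.

For $a\ge1$, (11) shows that $D\Psi-a\,Dc$ is an $(a+1)$-Lipschitz function of $\mathrm e^{\mathrm i\alpha}$. Along the actual solution, therefore,

$$D\Psi\le37\,Dc+38E,\tag{24}$$

$$D\Psi\ge16\,Dc-17E\qquad\text{whenever }\chi\in\{0,1\}.\tag{25}$$

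Let $I=[r_a,r_b]\subset[r_1,\infty)$ be an interval on which $c$ increases by one period, $\Delta=1/400$. We claim that

$$\Psi(r_b)-\Psi(r_a)\ge4\Delta-17\int_IE\,dr.\tag{26}$$

We may assume that the left side is less than $4\Delta$. Then (14) gives $|n-n(r_a)|\le5\Delta=1/80$ on $I$. There are two cases.

- If $n(r_a)\le0$, then $-40n\ge-1/2$ on $I$, so $\chi=1$ whenever $\sin(800\pi c)\ge1/2$.
- If $n(r_a)\ge0$, then $-40n\le1/2$ on $I$, so $\chi=0$ whenever $\sin(800\pi c)\le-1/2$.

In either case, (25) holds on a subset of $I$ over which $\int Dc\,dr=\Delta/3$. On the rest of $I$ we use $D\Psi\ge0$. The increment of $\Psi$ is thus at least $16\Delta/3-17\int_IE\,dr$, which proves (26).

**Step 5: Decay of the demand.** Let the subscript $1$ denote values at $r_1$. Summing (26) over the completed periods and using (23), we obtain

$$\Psi-\Psi_1\ge4(c-c_1)-5\qquad\text{for }r\ge r_1 .$$

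Since $2\ln\Lambda=\Psi-c$, this gives

$$\ln\frac\Lambda{\Lambda_1}\ge\frac38(\Psi-\Psi_1)-\frac58.\tag{27}$$

For $r\ge r_1$ we have $2/\Lambda\le N\le C/\Lambda$, and $\Lambda>1$. By (10), $M$ therefore lies between two constant multiples of $\mathrm e^\Psi\Lambda^{-3}$. Hence (27) yields

$$M\le CM_1\,\mathrm e^{-(\Psi-\Psi_1)/8}.$$

Combining this with (22) and (10) proves the first bound in (19) for all $r\ge r_0$.

**Step 6: The car uses its entire stopping distance.** Since $r=c+\ln H\le\Psi$, we have $\Psi\to\infty$. Then $c\to\infty$ by (23) and (24).

Suppose that $\ell$ had a positive limit. The identity $f^2=\mathrm e^{-c}/(2\ell)$ would give $f\to0$, and (14) would give $\ln\Lambda=o(r)$. This contradicts (27), because $\Psi\ge r$. Hence $\ell\to0$, and the solution covers $0\le s<\ell_0$.

The surplus $\sigma$ is nonincreasing and at most $\ell$. So (19) shows that $\theta\to0$, $\kappa\to0$, and $\sup|\kappa|\le CM_0$. The closed-loop heading is therefore a maneuver, which gives $\kappa^*(X_0)\le CM_0$. Proposition 1 supplies the opposite bound and (20). ∎

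**Remark 1.** Fixing the final heading at $0$ does not weaken the comparison when $\theta_0\in[-\pi,\pi]$. A path ending at heading $2\pi m$ is a maneuver from $(x_0,y_0,\theta_0-2\pi m,\ell_0)$, where $M$ is at least $M_0$. For such $\theta_0$, (20) therefore also holds against paths with any winding number.

### C. Limits of locally Lipschitz feedback

**Proposition 2.** *Let a locally Lipschitz feedback park the car modulo $2\pi$ from every state of $\mathcal C$.*

1. *It cannot satisfy the mirror symmetry $\kappa(x,-y,-\theta,\ell)=-\kappa(x,y,\theta,\ell)$.*
2. *If its peak curvature is locally bounded as a function of $X_0$, then the final heading is the same for all $X_0$. In particular, the feedback is not $2\pi$-periodic in $\theta$.*

*Proof.* Under the symmetry, the set $\{y=\theta=0\}$ is invariant and $p>0$ is constant on its solutions. This is incompatible with $p\le2\ell\to0$.

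For the second claim, the heading at $\ell=\varepsilon$ depends continuously on $X_0$. It differs from the final heading by $O(\varepsilon)$, locally uniformly. The final heading is thus a continuous map from the connected set $\mathcal C$ to $2\pi\mathbb Z$, so it is constant. Under a periodic law, adding $2\pi$ to $\theta_0$ would change it by $2\pi$. ∎

**Remark 2.** The second claim is an instance of the unwinding phenomenon [12]. It shows that the peak curvature of (8) is not locally bounded in $X_0$, and that the unwrapped heading in (16) cannot be avoided.

The next result is in the spirit of the known topological restrictions on curves of bounded curvature [13].

**Proposition 3.** *Let $K>0$ and $\Gamma<2$. No locally Lipschitz feedback on $\mathcal C$ parks the car with $|\kappa|\le\Gamma K$ from every state with $\kappa^*\le K$. In particular, no such feedback parks from all of $\mathcal C$ and satisfies (20) with $\Gamma<2$.*

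*Proof.* By scaling, let $K=1$. Put $G(u)=u+\sin u$ and fix a large $d$. All $o(1)$ terms below refer to $d\to\infty$ and are uniform.

For $0\le\theta_0\le\beta$, let $X(\theta_0,\beta)\in\mathcal C$ be the state from which the car parks by the following maneuver: turn left at unit curvature from $\theta_0$ to $\beta$, drive straight for a distance $d$, and turn right at unit curvature to $0$. At this state $\kappa^*\le1$, $\ell\ge d$, and

$$P:=\ell-x=2G(\beta)-G(\theta_0)+d(1+\cos\beta).$$

Move $(\theta_0,\beta)$ along segments from $(\pi,\pi)$ to $(0,\pi)$, and then to $(0,\beta_d)$, where $\beta_d=\pi+2\arctan(2/d)$. At the last state,

$$-y=2(1-\cos\beta_d)+d\sin\beta_d=0 .$$

That state is therefore its own mirror image, and we can append the mirror image of the whole path. We obtain a continuous path of states, from one with $\theta_0=\pi$ to one with $\theta_0=-\pi$, along which

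$$\kappa^*\le1,\qquad |\theta_0|\le\pi,\qquad P=2\pi-|G(\theta_0)|+o(1).\tag{28}$$

Suppose a feedback as in the statement exists. Each closed-loop solution from this path satisfies $\int(1+\cos\theta)\,ds=P$. This has two consequences.

- The total variation of $G(\theta)$ is at most $\Gamma P$. In particular, $\theta$ is bounded uniformly in $d$.
- Since $\ell_0\ge d$, the heading is within $o(1)$ of an odd multiple of $\pi$, except on a fraction $o(1)$ of the distance traveled.

The mean heading $\bar\theta=\ell_0^{-1}\int\theta\,ds$ is continuous along the path of states, by continuous dependence and boundedness.

At the endpoint with $\theta_0=\pi$ we have $P=\pi$. Reaching $G(\theta)=-\pi/2$ and then ending at $0$ would require a variation of $2\pi>\Gamma P$. Hence $\theta>-\pi/2$ throughout, and $\bar\theta>0$ for large $d$. The same argument gives $\bar\theta<0$ at the other endpoint.

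Some state on the path therefore has $\bar\theta=0$. Its solution reaches both $\theta\ge\pi-o(1)$ and $\theta\le-\pi+o(1)$ before ending at $0$. By (28), the variation of $G(\theta)$ is then at least

$$\big(\pi-|G(\theta_0)|\big)+2\pi+\pi-o(1)\ge2P-o(1).$$

Since $P\ge\pi-o(1)$, this exceeds $\Gamma P$ for large $d$, a contradiction. ∎

## V. Exponential Parking, Steering Limits, and Arrival on Schedule

**Corollary 1.** *Consider (1) with $b(v)=\mu v$, $\mu>0$, under $\phi=\arctan(L\kappa)$ with $\kappa$ given by (16). Let $W=\ell(1+M)$, where $\ell=v/\mu$. Every solution with $v_0>\mu\rho_0$ satisfies*

$$\rho(t)+|\theta(t)|+\frac{v(t)}\mu\le2W(t)\le CW(0)\,\mathrm e^{-\mu t},\qquad t\ge0 .$$

*Proof.* Use $\rho<\ell=\ell_0\mathrm e^{-\mu t}$ in (19). ∎

**Remark 3.** As in [1], this estimate involves a normalized measure of the state, and it does not assert Cartesian Lyapunov stability. Neither result contains the other. The law in [1] uses acceleration and allows any initial speed. Ours needs enough initial speed to reach the target, but it uses steering only and allows $\rho_0=0$.

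Theorem 2 determines the steering demand, up to constant factors, in the standard parking situations of Table II.

| Initial state | $M$ |
|---|---|
| Parallel parking: $x=\theta=0$ | $\sqrt2/(\ell-\lvert y\rvert)$ |
| At the target position: $\rho=0$ | $\max\{\lvert\theta\rvert,\sqrt2\}/\ell$ |
| Aligned but too fast: $y=\theta=0$, $x<0$, $\sigma\le\ell/2$ | $2^{3/2}\sigma^{1/2}\ell^{-3/2}$ |

*Table II: Values of (4) in three parking situations.*

Suppose next that the steering is limited to $|\phi|\le\phi_{\max}$, and put $K=\tan\phi_{\max}/L$. By (20), the law (16) respects this limit from every state with $\kappa^*\le K/\Gamma$. Since $M\le\max\{|\theta|,2\}/\sigma$, it does so in particular whenever $|\theta_0|\le\pi$ and $\sigma_0\ge C/K$. Thus a surplus of a fixed number of minimum turning radii suffices, wherever the car starts.

Finally, a vehicle with constant speed $v$ and deadline $t_f$ obeys (2) with $\ell=v(t_f-t)$. Whenever $vt_f>\rho_0$, both laws bring it to the target pose exactly at $t_f$, with curvature tending to zero. For (16), the peak lateral acceleration $v^2\sup|\kappa|$ is within the factor $\Gamma$ of the least possible.

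## VI. Conclusion

A car with a known drag law can be parked by smooth static steering feedback from every state whose stopping distance exceeds its range. The best factor by which the peak curvature of such a feedback must exceed the open-loop optimum is finite and at least two. Its exact value remains open. The gains in (15) were chosen to keep the proof short, and they make our constant large. We have not treated errors in the drag law or limits on the steering rate, and both need attention before the design is used on a vehicle.
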